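# A Short Proof of State Evolution for General-Core Asymmetric Multilinear AMP

Claude

*Autonomous unpublished manuscript*

## Abstract

State evolution (SE) describes the high-dimensional limit of approximate message passing (AMP) by a low-dimensional Gaussian recursion. Cheng et al. (2026) established SE for asymmetric multilinear AMP with a general core and empirical coefficients. Their argument uses a symmetric embedding, a coercivity estimate, two regularizations, and two oracle recursions. We prove the full theorem without any of these. In bases adapted to its iterates, AMP reads the Gaussian tensor along a bounded number of axis-parallel lines, and two such lines share at most one entry. Assigning each shared entry to the first line that reads it splits the tensor into one piece per mode, up to a remainder of bounded size. In each mode, one piece supplies the Gaussian field and the others supply the Onsager reaction. A single induction on the actual trajectory completes the proof. No matrix is inverted, so singular covariances need no separate treatment. The argument also covers order two and removes the independence and higher-moment conditions on the planted rows.

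## 1 Introduction

A low-rank tensor observed in Gaussian noise can be estimated by repeatedly contracting the data against current factor estimates and denoising the result. Approximate message passing (AMP) adds a memory term, the Onsager correction, which cancels the bias caused by using the same noise many times (Donoho et al., 2009; Kadmon & Ganguli, 2018). State evolution (SE) is the statement that the corrected fields behave like a signal in Gaussian noise with a computable covariance (Bayati & Montanari, 2011; Bolthausen, 2014).

Cheng et al. (2026, Theorem 4.3) prove this for rectangular tensors with an arbitrary fixed core. They follow the usual strategy of conditioning on the contractions computed so far. These constraints meet at data-dependent angles, so the conditional law involves the inverse of a large covariance operator. Much of their proof serves to bound that inverse, to perturb the problem until the bound applies, and to return to the original algorithm.

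**Key idea.** Conditioning becomes easier if one reveals more. In each mode $m$, orthonormalize the columns of the iterates. Then reveal the contraction of the order-$N$ noise tensor $\mathcal G$ against *every* choice of one basis vector in all modes but one, including choices that mix different iterations. These contractions are lines, or fibers, of one rotated array, so they overlap only by sharing entries. It follows that, on every contraction used by AMP, $\mathcal G$ acts as $\mathcal G^{[1]}+\dots+\mathcal G^{[N]}$ up to a remainder of bounded size. Here $\mathcal G^{[m]}$ is built from a Gaussian matrix $\Xi_m$ with a bounded number of columns. The mode-$n$ contraction of $\mathcal G$ at time $t$ becomes

$$
\underbrace{\Xi_nL_n^t}_{\text{from }\mathcal G^{[n]}}+\sum_{m\ne n}\underbrace{X_n^{t-1}\,D_m\mathcal K_{n,I}(Q_I^{t-1,t})[\bar J_{m,I}^t]}_{\text{from }\mathcal G^{[m]}}+\text{negligible error},\tag{1}
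$$

in the notation of Sections 3 and 4. The first term is the Gaussian field, and the sum is the Onsager correction.

**Contributions.**

- **An exact splitting of the noise.** Proposition 4.1 holds at finite size. The mean square of its remainder does not depend on the ambient dimensions.
- **A short proof of the full theorem.** We obtain the joint row law and the convergence of all empirical coefficients directly for the original recursion.
- **Fewer hypotheses.** The order may be any $N\ge2$, and the planted rows need only have an empirical Wasserstein-2 limit jointly with the initialization.

**Proof overview.** The splitting is constructed once, before any limit is taken. An induction on time then uses the law of large numbers and Gaussian integration by parts for the rows of $\Xi_n$. Section 4.3 outlines the steps, and Appendices A–D give the complete proof.

## 2 Related Work

**Gaussian representations of matrix AMP.** The conditioning method is due to Bolthausen (2014) and Bayati & Montanari (2011). Berthier et al. (2020) treat singular histories by perturbation. Our argument is closer to a later line of work based on adaptive orthonormal bases. Lu (2021) uses such bases to simulate iterations without generating the matrix. Li & Wei (2022; 2024) pad the projected responses with fresh Gaussian variables and write the iterates as combinations of independent Gaussian vectors with random weights. They control the remainder through an approximate integration-by-parts identity. Reeves (2025, Section 3.1) gives an exact coupling of this kind for symmetric Gaussian matrices, substituting a fixed basis vector whenever a query is linearly dependent on earlier ones. His error bounds assume a positive-definite SE covariance.

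**Tensor iterations.** Kadmon & Ganguli (2018) derive asymmetric tensor AMP for a diagonal core by statistical-physics methods. El Alaoui et al. (2021) prove SE for symmetric tensors by conditioning and comparison with an auxiliary iteration. Huang & Sellke (2024) and Montanari & Zhou (2026) extend that argument, and Cheng et al. (2026) build on the version of Huang & Sellke. We know of no other proof of the general-core theorem. Table 1 compares it with ours.

Table 1: How the two proofs treat each difficulty. References in the middle column are to the appendices of Cheng et al. (2026).

| Difficulty | Cheng et al. (2026) | This work |
|---|---|---|
| Rectangular modes and vector channels | Symmetric embedding and scalar serialization (D.1–D.3, D.6) | Original coordinates |
| Reuse of the tensor | Coercivity and inversion of a covariance operator (D.4) | Orthogonal sum (21) |
| Degenerate interactions and histories | Two regularizations and their removal (D.5) | No step needed |
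| Stability of the contraction | Injective-norm bound (C.4) | No step needed |
| Empirical coefficients | Two oracle recursions and transfers (E) | Same induction |

**Relation to the closest arguments.** We take the Gaussian padding, the random weights, and the approximate integration-by-parts identity from Li & Wei, and the basis substitution from Reeves. At $N=2$, Proposition 4.1 is a rectangular analogue of Reeves's coupling identity. Products of Gram–Schmidt vectors appear in the analysis of tensor power iteration by Wu & Zhou (2024, Section 3.1). There the output mode never changes, so the fibers are parallel and no Onsager term arises. What we add is the treatment of crossing fibers in all $N$ directions, the identification of the crossings with the reaction matrix, and the resulting proof of SE.

## 3 Model and Algorithm

### 3.1 Observation model

We use standard tensor notation (Kolda & Bader, 2009). The unfolding $\mathcal T_{(n)}$ of a tensor $\mathcal T$ has rows indexed by $i_n$ and columns indexed by $(i_m)_{m\ne n}$. The mode product is defined by $(\mathcal T\times_mE)_{(m)}=E\,\mathcal T_{(m)}$. For a tuple of matrices $E=(E_m)_m$, let $E_{\setminus n}=\bigotimes_{m\ne n}E_m$ be the Kronecker product. Products in different modes commute, and

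$$
(\mathcal T\times_1E_1\cdots\times_NE_N)_{(n)}=E_n\,\mathcal T_{(n)}\,E_{\setminus n}^\top.\tag{2}
$$

Fix $N\ge2$, a core $\mathcal C\in\mathbb R^{P_1\times\dots\times P_N}$, and $\nu>0$. Put $I=(\prod_nI_n)^{1/N}$ and $I_{\setminus n}=\prod_{m\ne n}I_m$. All limits are taken as $I\to\infty$ with $I_n/I\to c_n\in(0,\infty)$. For planted factors $A_n\in\mathbb R^{I_n\times P_n}$, the observation is

$$
\mathcal Y=\mathcal C\times_1A_1\cdots\times_NA_N+\sqrt{\nu_I}\,\mathcal G,\qquad\nu_I=\nu I^{N-1},\tag{3}
$$

where the entries of $\mathcal G$ are independent standard Gaussians.

### 3.2 The AMP recursion

For a tuple of matrices $E_m\in\mathbb R^{P_m\times P_m}$, define

$$
\mathcal K_{n,I}(E)=\alpha_{n,I}\,\mathcal C_{(n)}E_{\setminus n}\mathcal C_{(n)}^\top,\qquad\alpha_{n,I}=I_{\setminus n}/\nu_I.\tag{4}
$$

For $m\ne n$, the derivative $D_m\mathcal K_{n,I}(E)[H]$ is (4) with $H$ in place of $E_m$. The iterates $X_n^t\in\mathbb R^{I_n\times P_n}$ determine the matrices

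$$
M_{n,I}^t=\frac{A_n^\top X_n^t}{I_n},\qquad Q_{n,I}^{s,t}=\frac{(X_n^s)^\top X_n^t}{I_n},\qquad K_{n,I}^{s,t}=\mathcal K_{n,I}(Q_I^{s,t}).\tag{5}
$$

Omitting the mode index denotes the tuple over all modes.

A denoiser $f_{n,t}(b,S)\in\mathbb R^{P_n}$ takes a row vector $b\in\mathbb R^{P_n}$ and a positive-semidefinite $P_n\times P_n$ matrix $S$. It acts on matrices row by row. Its Jacobian in $b$ is $[Df]_{pr}=\partial f_r/\partial b_p$. Given $X^0$, all modes are updated simultaneously by

$$
\begin{gathered}
\Phi_n^t=\nu_I^{-1/2}X_{\setminus n}^t\mathcal C_{(n)}^\top,\qquad
B_n^t=\nu_I^{-1/2}\mathcal Y_{(n)}\Phi_n^t-X_n^{t-1}\Omega_{n,I}^t,\\
X_n^{t+1}=f_{n,t}(B_n^t,K_{n,I}^{t,t}),
\end{gathered}\tag{6}
$$

where

$$
\Omega_{n,I}^t=\sum_{m\ne n}D_m\mathcal K_{n,I}(Q_I^{t-1,t})[\bar J_{m,I}^t],\qquad
\bar J_{n,I}^{t+1}=\frac1{I_n}\sum_{i=1}^{I_n}Df_{n,t}\big([B_n^t]_{i,\cdot},K_{n,I}^{t,t}\big).\tag{7}
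$$

We set $X_n^{-1}=0$ and $\bar J_{n,I}^0=0$, so that $\Phi_n^{-1}=0$ and $\Omega_{n,I}^0=0$. This is the recursion (5)–(12) of Cheng et al. (2026) in matrix form.

## 4 State Evolution and the Splitting Principle

### 4.1 Finite-system splitting

Substituting (3) into (6) and using (2) gives the exact identities

$$
B_n^t=A_n\mathcal K_{n,I}(M_I^t)+\mathcal G_{(n)}\Phi_n^t-X_n^{t-1}\Omega_{n,I}^t,\qquad(\Phi_n^s)^\top\Phi_n^t=K_{n,I}^{s,t}.\tag{8}
$$

The next result describes the noise term $\mathcal G_{(n)}\Phi_n^t$. Fix a horizon $T$, and put $d_n=(T+1)P_n$ and $d_{\setminus n}=\prod_{m\ne n}d_m$.

**Proposition 4.1 (Fiber splitting).** *Suppose that $I_n\ge d_n$ for all $n$, that $(A,X^0)$ is independent of $\mathcal G$, and that the denoisers and their Jacobians are Borel measurable. On an extension of the probability space, there are random matrices $V_n\in\mathbb R^{I_n\times d_n}$ and $\Xi_n\in\mathbb R^{I_n\times d_{\setminus n}}$ and a random tensor $\mathcal R$ with the following properties.*

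1. *The columns of $V_n$ are orthonormal, and their span contains the columns of $X_n^0,\dots,X_n^T$.*
2. *The entries of $\Xi_1,\dots,\Xi_N$ are independent standard Gaussians, independent of $(A,X^0)$.*
3. *Define the tensor $\mathcal G^{[m]}$ by $\mathcal G^{[m]}_{(m)}=\Xi_mV_{\setminus m}^\top$. Then, for every $n$,*

$$
\mathcal G_{(n)}V_{\setminus n}=\Big(\sum_{m=1}^N\mathcal G^{[m]}-\mathcal R\Big)_{(n)}V_{\setminus n},\qquad\mathbb E\|\mathcal R\|_{\mathrm F}^2=(N-1)\prod_{m=1}^Nd_m.\tag{9}
$$

The proof is in Appendix B. By property 1 and (8), the weights $L_n^t=V_{\setminus n}^\top\Phi_n^t\in\mathbb R^{d_{\setminus n}\times P_n}$ satisfy

$$
\Phi_n^t=V_{\setminus n}L_n^t,\qquad(L_n^s)^\top L_n^t=K_{n,I}^{s,t}\qquad(-1\le s,t\le T).\tag{10}
$$

In general $V_n$ and $L_n^t$ depend on the matrices $\Xi_m$. We never assume that they are independent of these matrices, or that $L_n^t$ converges.

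### 4.2 State evolution

**Assumption 4.2.** *The horizon and the denoisers are deterministic and do not depend on $I$. The collection $(A,X^0)$ is independent of $\mathcal G$. For each $n$, the empirical law of the rows of $[A_n,X_n^0]$ converges in probability, in Wasserstein-2 distance, to the deterministic law of a square-integrable pair $(a_n,x_n^0)$. Each denoiser is continuously differentiable in $b$ and satisfies the Lipschitz bounds (17)–(18) of Appendix A.*

A superscript $0:t$ denotes a concatenated history. Starting from the row vectors $(a_n,x_n^0)$, the SE recursion is

$$
M_n^t=\mathbb E[a_n^\top x_n^t],\quad Q_n^{r,s}=\mathbb E[(x_n^r)^\top x_n^s],\quad\Theta_n^t=\mathcal K_n(M^t),\quad K_n^{r,s}=\mathcal K_n(Q^{r,s}),\tag{11}
$$

$$
u_n^{0:t}\sim\mathcal N\big(0,(K_n^{r,s})_{0\le r,s\le t}\big),\quad\text{independent of }(a_n,x_n^0),\tag{12}
$$

$$
b_n^t=a_n\Theta_n^t+u_n^t,\qquad x_n^{t+1}=f_{n,t}(b_n^t,K_n^{t,t}).\tag{13}
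$$

Here $\mathcal K_n$ is (4) with $\alpha_{n,I}$ replaced by its limit $\alpha_n=(\nu c_n)^{-1}$. The block matrix in (12) is positive semidefinite. Indeed, if the histories of different modes are taken independent, then $K_n^{r,s}=\mathbb E[(\phi^r)^\top\phi^s]$ for $\phi^s=\sqrt{\alpha_n}\,x_{\setminus n}^s\mathcal C_{(n)}^\top$. Finally, put $\bar J_n^0=0$ and, for $t\ge1$,

$$
\bar J_n^t=\mathbb E\,Df_{n,t-1}(b_n^{t-1},K_n^{t-1,t-1}),\qquad\Omega_n^t=\sum_{m\ne n}D_m\mathcal K_n(Q^{t-1,t})[\bar J_m^t].\tag{14}
$$

**Theorem 4.3 (Fixed-horizon state evolution).** *Let $N\ge2$ and let Assumption 4.2 hold for the model (3) and the recursion (6)–(7). Then, for each mode $n$ and each pseudo-Lipschitz function $\psi$ of order two,*

$$
\frac1{I_n}\sum_{i=1}^{I_n}\psi\big([A_n]_{i,\cdot},[X_n^{0:T+1}]_{i,\cdot},[B_n^{0:T}]_{i,\cdot}\big)\xrightarrow{\mathbb P}\mathbb E\,\psi(a_n,x_n^{0:T+1},b_n^{0:T}).\tag{15}
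$$

*In addition, jointly over all modes and the indicated times,*

$$
\begin{aligned}
(M_{n,I}^t,Q_{n,I}^{s,t},K_{n,I}^{s,t})&\xrightarrow{\mathbb P}(M_n^t,Q_n^{s,t},K_n^{s,t}),&&0\le s,t\le T,\\
(\bar J_{n,I}^t,\Omega_{n,I}^t)&\xrightarrow{\mathbb P}(\bar J_n^t,\Omega_n^t),&&1\le t\le T.
\end{aligned}\tag{16}
$$

**Comparison with the original statement.** Equations (15)–(16) contain all three conclusions (19)–(21) of Cheng et al. (2026, Theorem 4.3), whose hypotheses imply Assumption 4.2. That theorem also requires $N\ge3$ and planted rows that are i.i.d. within each mode, independent across modes, and have a finite moment of order greater than four. We do not use these conditions.

### 4.3 Structure of the proof

Appendix A shows that averages over the rows of $[A_n,X_n^0,\Xi_n]$ converge even when the test function contains random weights. Appendix B constructs the splitting. Appendix C derives (1) by linear algebra from the relation

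$$
I_m^{-1}\,\Xi_m^\top X_m^t\approx L_m^{t-1}\bar J_{m,I}^t.
$$

Appendix D closes the induction. By (1) and (8), $B_n^t\approx A_n\Theta_n^t+\Xi_nL_n^t$. This representation gives the row law at time $t$, and integration by parts gives the displayed relation at time $t+1$.

## 5 Conclusion and Limitations

SE for general-core multilinear AMP follows from one exact splitting of the noise and one induction. The splitting also explains the form of the reaction matrix: its $m$th summand is the mode-$m$ piece of the noise, read from another mode.

As in the original theorem, the horizon and channel dimensions are fixed, the noise is Gaussian and fully observed, and the initialization is independent of the noise. We give no convergence rate, since Assumption 4.2 provides none for the initial rows.

## A Notation, Regularity, and Row Averages

All norms of vectors, matrices, and tensors are Euclidean (Frobenius), and the symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to these norms. In particular, $\|\mathcal T\times_mE\|\le\|E\|\,\|\mathcal T\|$.

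The denoiser condition in Assumption 4.2 is the following. For each $\rho<\infty$ there is $\lambda<\infty$ such that, for all $n$, all $t\le T$, all $b,b'$, and all positive-semidefinite $S,S'$ of norm at most $\rho$,

$$
\|f_{n,t}(b,S)-f_{n,t}(b',S')\|\le\lambda\|b-b'\|+\lambda(1+\|b'\|)\|S-S'\|,\tag{17}
$$

$$
\|Df_{n,t}(b,S)-Df_{n,t}(b',S')\|\le\lambda\|b-b'\|+\lambda\|S-S'\|.\tag{18}
$$

These are conditions (28)–(29) of Cheng et al. (2026).

A function $\psi$ is pseudo-Lipschitz of order two, or PL(2), with constant $\kappa$ if

$$
|\psi(y)-\psi(y')|\le\kappa(1+\|y\|+\|y'\|)\|y-y'\|\quad\text{for all }y,y'.
$$

This class contains Lipschitz functions and products of two Lipschitz functions. It is also closed under precomposition with Lipschitz maps. For any jointly distributed $y,y'$, Cauchy–Schwarz gives

$$
|\mathbb E\psi(y)-\mathbb E\psi(y')|\le\kappa\,\big(1+\|y\|_{L^2}+\|y'\|_{L^2}\big)\,\|y-y'\|_{L^2}.\tag{19}
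$$

We use one standard fact about the Wasserstein-2 distance $\mathsf W_2$. For laws on $\mathbb R^k$ with finite second moments, $\mathsf W_2$ convergence is equivalent to weak convergence together with convergence of the second moment (Villani, 2009, Definition 6.8 and Theorem 6.9).

Let $\Xi_n$ be as in Proposition 4.1, and let $\hat\mu_n$ be the empirical law of the rows of $[A_n,X_n^0,\Xi_n]$. Let $\mu_n$ be the law of $(a_n,x_n^0,\xi)$, where $\xi$ is a standard Gaussian row in $\mathbb R^{d_{\setminus n}}$ independent of $(a_n,x_n^0)$. Integrals against these measures are over $(a,x,\xi)$, with every other quantity held fixed.

**Lemma A.1 (Row averages with random weights).** *Under Assumption 4.2, let $\psi$ be a fixed PL(2) function. Let $L=O_{\mathbb P}(1)$ be a random matrix of fixed size, with arbitrary dependence on $(A_n,X_n^0,\Xi_n)$. Then*

$$
\int\psi(a,x,\xi,\xi L)\,d\hat\mu_n-\int\psi(a,x,\xi,\xi L)\,d\mu_n\xrightarrow{\mathbb P}0.\tag{20}
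$$

*Proof.* We first show that $\mathsf W_2(\hat\mu_n,\mu_n)\to0$ in probability. The argument is standard and also appears in Cheng et al. (2026, Lemma D.7). Let $\varphi$ be bounded and Lipschitz. Given $(A_n,X_n^0)$, the average $\int\varphi\,d\hat\mu_n$ has variance at most $\|\varphi\|_\infty^2/I_n$. Its conditional mean is the row average of the bounded Lipschitz function $(a,x)\mapsto\mathbb E\varphi(a,x,\xi)$, which tends to $\int\varphi\,d\mu_n$ in probability. The second moment of $\hat\mu_n$ converges by Assumption 4.2 and the law of large numbers for $\|\Xi_n\|^2/I_n$. Countably many such $\varphi$ determine weak convergence. Hence every subsequence has a further subsequence along which $\mathsf W_2(\hat\mu_n,\mu_n)\to0$ almost surely, which proves the claim.

For each realization of $L$, the integrand in (20) is PL(2) in $(a,x,\xi)$ with constant at most $\kappa(1+\|L\|)^2$. Apply (19) to an optimal coupling of $\hat\mu_n$ and $\mu_n$. This bounds the difference in (20) by $O_{\mathbb P}(1)\cdot\mathsf W_2(\hat\mu_n,\mu_n)$. □

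## B Splitting the Gaussian Tensor Along Fibers

*Proof of Proposition 4.1.*

*Step 1: Adapted bases.* Apply Gram–Schmidt to the columns of $[X_n^0,\dots,X_n^T]$ from left to right. If a column lies in the span of the vectors already produced, use in its place the first standard basis vector outside that span. This gives $V_n=[v_{n,1},\dots,v_{n,d_n}]$ with property 1. Say that $v_{n,j}$ has *time* $t$ if $tP_n<j\le(t+1)P_n$. The vectors of time at most $t$ are measurable functions of $X_n^{0:t}$, and their span contains the columns of $X_n^{0:t}$.

*Step 2: Ordering the fibers.* A *fiber* consists of a direction $n$ and indices $j_m\in\{1,\dots,d_m\}$ for $m\ne n$. Its *defining vectors* are $(v_{m,j_m})_{m\ne n}$, and its time is the largest of their times. Number the fibers $\ell=1,\dots,\ell_*$ in a deterministic order of nondecreasing time. For a fiber $\ell$ of direction $n$, define an isometry from $\mathbb R^{I_n}$ into the tensor space, and a *response*, by

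$$
\iota_\ell z=v_{1,j_1}\otimes\dots\otimes\underset{\text{mode }n}{z}\otimes\dots\otimes v_{N,j_N},\qquad h_\ell=\iota_\ell^*\mathcal G\in\mathbb R^{I_n}.
$$

The responses of direction $n$ are the columns of $\mathcal G_{(n)}V_{\setminus n}$. Attach to each fiber a standard Gaussian vector $\eta_\ell\in\mathbb R^{I_n}$, independent of the others and of $(A,X^0,\mathcal G)$. Put

$$
\mathcal F_\ell=\sigma(A,X^0,h_1,\eta_1,\dots,h_\ell,\eta_\ell).
$$

We claim that $X^{0:t}$ and $B^{0:t-1}$ are functions of $(A,X^0)$ and the responses of time less than $t$. This is clear for $t=0$. Suppose it holds for $t$. By Step 1, each column of $\mathcal G_{(n)}\Phi_n^t$ is a linear combination of responses of time at most $t$, with coefficients determined by $X^{0:t}$. Equations (6)–(8) then give the claim for $t+1$.

A fiber of time $t$ comes after all fibers of smaller time. Hence the defining vectors of fiber $\ell$ are $\mathcal F_{\ell-1}$-measurable.

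*Step 3: Crossings.* Complete the columns of each $V_n$ to an orthonormal basis of $\mathbb R^{I_n}$. The products $v_{\boldsymbol j}=v_{1,j_1}\otimes\dots\otimes v_{N,j_N}$ then form an orthonormal basis of the tensor space. The range of $\iota_\ell$ is spanned by the $v_{\boldsymbol j}$ whose index lies on one axis-parallel line: $j_n$ is free and the other indices are those of the fiber.

Call $j_n$ *old* for fiber $\ell$ if the corresponding point of this line lies on the line of an earlier fiber. The set of old indices is deterministic. Put

$$
\Pi_\ell=\sum_{j_n\text{ old}}v_{n,j_n}v_{n,j_n}^\top,\qquad U_\ell=\iota_\ell(\ker\Pi_\ell).
$$

Distinct parallel lines are disjoint. So if $j_n$ is old, the earlier fiber has a direction other than $n$, and $v_{n,j_n}$ is one of its defining vectors. Therefore $\Pi_\ell$ and $U_\ell$ are $\mathcal F_{\ell-1}$-measurable and do not depend on how the bases were completed.

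The space $U_\ell$ is spanned by the $v_{\boldsymbol j}$ with $\boldsymbol j$ on line $\ell$ and on no earlier line. We thus have the orthogonal sum

$$
S_\ell:=\sum_{k\le\ell}\operatorname{range}(\iota_k)=U_1\oplus\dots\oplus U_\ell.\tag{21}
$$

Write $\mathcal G_U$ for the orthogonal projection of $\mathcal G$ onto a subspace $U$. Then $\mathcal G_{U_\ell}=\iota_\ell(\mathrm{Id}-\Pi_\ell)h_\ell$.

*Step 4: Independent Gaussian columns.* Replace the old coordinates of each response by fresh ones:

$$
g_\ell=(\mathrm{Id}-\Pi_\ell)h_\ell+\Pi_\ell\eta_\ell=\iota_\ell^*\mathcal G_{U_\ell}+\Pi_\ell\eta_\ell.\tag{22}
$$

We show by induction that, given $\mathcal F_\ell$, the tensor $\mathcal G_{S_\ell^\perp}$ is standard Gaussian on $S_\ell^\perp$. For $\ell=0$ and $S_0=\{0\}$, this is the independence of $\mathcal G$ and $(A,X^0)$.

Assume the statement for $\ell-1$ and condition on $\mathcal F_{\ell-1}$. The orthogonal decomposition $S_{\ell-1}^\perp=U_\ell\oplus S_\ell^\perp$ is then fixed. Hence $\mathcal G_{U_\ell}$, $\mathcal G_{S_\ell^\perp}$, and $\eta_\ell$ are conditionally independent standard Gaussians on their respective spaces. By (21), $\mathcal G_{S_{\ell-1}}=\sum_{k<\ell}\mathcal G_{U_k}$ is $\mathcal F_{\ell-1}$-measurable, and

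$$
h_\ell=\iota_\ell^*\big(\mathcal G_{S_{\ell-1}}+\mathcal G_{U_\ell}\big).
$$

Revealing $(h_\ell,\eta_\ell)$ therefore leaves the conditional law of $\mathcal G_{S_\ell^\perp}$ unchanged. This completes the induction.

In particular, given $\mathcal F_{\ell-1}$, the two summands of (22) are independent standard Gaussians on $\ker\Pi_\ell$ and on its orthogonal complement. So $g_\ell$ has conditional law $\mathcal N(0,\mathrm{Id})$. Since $g_\ell$ is $\mathcal F_\ell$-measurable, the $g_\ell$ are independent standard Gaussian vectors, independent of $(A,X^0)$. Let $\Xi_n$ have as its columns the $g_\ell$ of direction $n$, indexed like the columns of $V_{\setminus n}$. This gives property 2.

*Step 5: Summation.* The sum of $\iota_\ell g_\ell$ over the fibers of direction $m$ is $\mathcal G^{[m]}$. Applying $\iota_\ell$ to (22) and summing over all fibers gives

$$
\sum_{m=1}^N\mathcal G^{[m]}=\mathcal G_{S_{\ell_*}}+\mathcal R,\qquad\mathcal R:=\sum_\ell\iota_\ell\Pi_\ell\eta_\ell.
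$$

The tensor $\mathcal G-\mathcal G_{S_{\ell_*}}$ is orthogonal to the range of every $\iota_\ell$. Thus $(\mathcal G-\mathcal G_{S_{\ell_*}})_{(n)}V_{\setminus n}=0$, which is the first identity in (9).

The maps $\iota_\ell\Pi_\ell$ are functions of $(A,X^0,\mathcal G)$, so they are independent of all the vectors $\eta_k$. Hence $\mathbb E\|\mathcal R\|^2=\sum_\ell\operatorname{rank}\Pi_\ell$. Lines cross only at points with $j_m\le d_m$ for every $m$. Each such point lies on exactly $N$ lines and is old for all but the first. The sum of the ranks is therefore $(N-1)\prod_md_m$. □

## C Identification of the Onsager Reaction

**Lemma C.1 (The other modes supply the reaction).** *Fix $0\le t\le T$. Suppose that, for every mode $m$, $X_m^t=O_{\mathbb P}(\sqrt I)$ and*

$$
I_m^{-1}\,\Xi_m^\top X_m^t=L_m^{t-1}\bar J_{m,I}^t+o_{\mathbb P}(1).\tag{23}
$$

*Then, for every mode $n$,*

$$
\mathcal G_{(n)}\Phi_n^t=\Xi_nL_n^t+X_n^{t-1}\Omega_{n,I}^t+o_{\mathbb P}(\sqrt I).\tag{24}
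$$

*Proof.* Multiply (9) on the right by $L_n^t$ and use (10):

$$
\mathcal G_{(n)}\Phi_n^t=\Xi_nL_n^t+\sum_{m\ne n}\mathcal G^{[m]}_{(n)}\Phi_n^t-\mathcal R_{(n)}\Phi_n^t.\tag{25}
$$

The hypothesis on $X^t$ gives $\Phi_n^t=O_{\mathbb P}(1)$, so the last term is $O_{\mathbb P}(1)$.

Fix $m\ne n$. Transpose (23), multiply on the right by $I_mV_{\setminus m}^\top$, and use (10) again:

$$
(X_m^t)^\top\mathcal G^{[m]}_{(m)}=I_m(\bar J_{m,I}^t)^\top(\Phi_m^{t-1})^\top+o_{\mathbb P}(I).
$$

By (2) and the definition of $\Phi_m^{t-1}$, this is the mode-$m$ unfolding of

$$
\mathcal G^{[m]}\times_m(X_m^t)^\top=\frac{I_m}{\sqrt{\nu_I}}\;\mathcal C\times_m(\bar J_{m,I}^t)^\top\times_{k\ne m}X_k^{t-1}+o_{\mathbb P}(I).
$$

Apply $\times_k(X_k^t)^\top$ in each of the $N-2$ modes $k\notin\{m,n\}$. Each application turns the factor $X_k^{t-1}$ into $I_k(Q_{k,I}^{t-1,t})^\top$ and multiplies the error by $O_{\mathbb P}(\sqrt I)$. Unfolding the result in mode $n$ by (2) gives

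$$
\mathcal G^{[m]}_{(n)}X_{\setminus n}^t=\frac{I_{\setminus n}}{\sqrt{\nu_I}}\,X_n^{t-1}\mathcal C_{(n)}E_{\setminus n}+o_{\mathbb P}(I^{N/2}),
$$

where $E_m=\bar J_{m,I}^t$ and $E_k=Q_{k,I}^{t-1,t}$ for $k\ne m$. Finally, multiply on the right by $\nu_I^{-1/2}\mathcal C_{(n)}^\top$, whose norm is $O(I^{-(N-1)/2})$. By (4),

$$
\mathcal G^{[m]}_{(n)}\Phi_n^t=X_n^{t-1}D_m\mathcal K_{n,I}(Q_I^{t-1,t})[\bar J_{m,I}^t]+o_{\mathbb P}(\sqrt I).
$$

Summing over $m\ne n$ in (25) proves (24). □

## D Induction on the Empirical Trajectory

*Proof of Theorem 4.3.* For large $I$, take the objects of Proposition 4.1. The trajectory itself is unchanged by the extension of the probability space. For $0\le t\le T$, let $(\mathrm H_t)$ be the statement that, in every mode, (23) holds at time $t$ and

$$
M_{n,I}^t\xrightarrow{\mathbb P}M_n^t,\qquad Q_{n,I}^{s,t}\xrightarrow{\mathbb P}Q_n^{s,t}\quad(0\le s\le t),\qquad\bar J_{n,I}^t\xrightarrow{\mathbb P}\bar J_n^t.\tag{26}
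$$

At $t=0$, (26) follows from Assumption 4.2 and $\bar J_{n,I}^0=\bar J_n^0=0$. Lemma A.1 gives $I_n^{-1}\Xi_n^\top X_n^0\to\mathbb E[\xi^\top x_n^0]=0$ in probability, which is (23). So $(\mathrm H_0)$ holds.

Assume $(\mathrm H_0),\dots,(\mathrm H_t)$ for some $t\le T$, and fix a mode $n$. We prove (15) with $t$ in place of $T$ and, if $t<T$, we prove $(\mathrm H_{t+1})$.

*Step 1: Representation of the fields.* Put $L=[L_n^0,\dots,L_n^t]$. The map (4) is polynomial and $\alpha_{n,I}\to\alpha_n$. Hence (26) and (10) give

$$
\mathcal K_{n,I}(M_I^s)\xrightarrow{\mathbb P}\Theta_n^s\quad(s\le t),\qquad L^\top L=(K_{n,I}^{r,s})_{0\le r,s\le t}\xrightarrow{\mathbb P}\Sigma:=(K_n^{r,s})_{0\le r,s\le t}.\tag{27}
$$

In particular, $L=O_{\mathbb P}(1)$. Both $A_n$ and $\Xi_n$ are $O_{\mathbb P}(\sqrt I)$, and $\|X_m^s\|^2=I_m\operatorname{Tr}Q_{m,I}^{s,s}=O_{\mathbb P}(I)$ for every $m$ and $s\le t$. Lemma C.1 therefore applies at each time $s\le t$. Substituting (24) into (8) cancels the Onsager correction and leaves

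$$
B_n^s=\tilde B^s+o_{\mathbb P}(\sqrt I),\qquad\tilde B^s:=A_n\Theta_n^s+\Xi_nL_n^s=O_{\mathbb P}(\sqrt I).\tag{28}
$$

By (27), with probability tending to one all the covariance inputs $K_{n,I}^{s,s}$ and their limits lie in a fixed ball. On that event, (17) gives

$$
\begin{aligned}
\|X_n^{s+1}-f_{n,s}(\tilde B^s,K_n^{s,s})\|&\le\lambda\|B_n^s-\tilde B^s\|+\lambda\big(\sqrt{I_n}+\|\tilde B^s\|\big)\|K_{n,I}^{s,s}-K_n^{s,s}\|\\
&=o_{\mathbb P}(\sqrt I).
\end{aligned}\tag{29}
$$

*Step 2: The row law.* Let $F:(a,x^0,u^{0:t})\mapsto(a,x^{0:t+1},b^{0:t})$ be the deterministic Lipschitz map defined by (13). Equations (28)–(29) say that, with $F$ applied row by row,

$$
[A_n,X_n^{0:t+1},B_n^{0:t}]=F(A_n,X_n^0,\Xi_nL)+o_{\mathbb P}(\sqrt I),
$$

and both arrays are $O_{\mathbb P}(\sqrt I)$. Let $\psi$ be PL(2). Apply (19) to a uniformly chosen row of the two arrays, and then apply Lemma A.1 to $\psi\circ F$:

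$$
\frac1{I_n}\sum_{i=1}^{I_n}\psi\big([A_n,X_n^{0:t+1},B_n^{0:t}]_{i,\cdot}\big)=\int\psi\big(F(a,x,\xi L)\big)\,d\mu_n+o_{\mathbb P}(1).
$$

The matrix $L$ is held fixed in this integral. Under $\mu_n$, the row $\xi L$ is therefore $\mathcal N(0,L^\top L)$ and independent of $(a,x)$. The integral thus equals $\Psi(L^\top L)$, where

$$
\Psi(S)=\mathbb E\,\psi\big(F(a_n,x_n^0,zS^{1/2})\big)
$$

and $z$ is an independent standard Gaussian row. The matrix square root is continuous on the whole positive-semidefinite cone, including its singular points. By (19), so is $\Psi$. Equation (27) now gives $\Psi(L^\top L)\to\Psi(\Sigma)$ in probability, which is (15) at horizon $t$.

If $t<T$, taking $\psi$ to be a product of two coordinates gives the first two limits in (26) at time $t+1$.

*Step 3: The Jacobian and integration by parts.* Suppose $t<T$. Write $f=f_{n,t}(\cdot,K_n^{t,t})$ and

$$
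\tilde J=\int Df(a\Theta_n^t+\xi L_n^t)\,d\mu_n.
$$

Equations (18), (27), and (28), followed by Lemma A.1, give

$$
\bar J_{n,I}^{t+1}=\int Df(a\Theta_n^t+\xi L_n^t)\,d\hat\mu_n+o_{\mathbb P}(1)=\tilde J+o_{\mathbb P}(1).\tag{30}
$$

Each entry of $\tilde J$ has the form $\Psi(L^\top L)$ of Step 2, with $\psi$ an entry of the Lipschitz function $Df(b^t)$. Hence $\tilde J\to\bar J_n^{t+1}$ in probability. This is the third limit in (26) at time $t+1$.

The entries of $\xi^\top f(a\Theta_n^t+u)$ are products of two Lipschitz functions of $(a,\xi,u)$, so they are PL(2). Using (29) with $\Xi_n=O_{\mathbb P}(\sqrt I)$, and then Lemma A.1, we get

$$
I_n^{-1}\,\Xi_n^\top X_n^{t+1}=\int\xi^\top f(a\Theta_n^t+\xi L_n^t)\,d\mu_n+o_{\mathbb P}(1).
$$

Gaussian integration by parts states that $\mathbb E[\xi_j\varphi(\xi)]=\mathbb E[\partial_j\varphi(\xi)]$ for every continuously differentiable Lipschitz function $\varphi$. Applied with $a$ and $L_n^t$ fixed, it shows that the last integral equals $L_n^t\tilde J$. By (30) and $L_n^t=O_{\mathbb P}(1)$,

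$$
I_n^{-1}\,\Xi_n^\top X_n^{t+1}=L_n^t\bar J_{n,I}^{t+1}+o_{\mathbb P}(1).
$$

This is (23) at time $t+1$. Since $n$ was arbitrary, $(\mathrm H_{t+1})$ holds.

*Step 4: Conclusion.* By induction, $(\mathrm H_t)$ holds for all $t\le T$, and Step 2 at $t=T$ gives (15). The limits of $M$, $Q$, and $\bar J$ in (16) are (26). Those of $K$ and $\Omega$ follow because these matrices are polynomials in $Q$, $\bar J$, and $\alpha_{n,I}$. The convergence is joint because there are finitely many modes and times. □
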